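# Relative Mixing Implies Warm-Start Mixing for Self-Reducible Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relative mixing time of Talvitie, Niinimäki, and Koivisto measures how fast a Markov chain gets the probabilities of a few simple events right. It suffices for approximate counting and looks much weaker than mixing in total variation. We prove a converse for lazy reversible chains with a self-reduction of depth $k$ under which Dirichlet forms do not increase. These include the Karzanov–Khachiyan, insertion, and shuffle chains on linear extensions, as well as Glauber dynamics. Suppose that, on typical subinstances and from typical states, $T$ steps bring the single event queried by the reduction to a suitable inverse-polynomial accuracy. Then the whole chain mixes from warm starts in $O((T+\log k)\log k)$ steps. If the same holds for all subinstances and states, the relaxation time is $O(T)$. Given exact samplers for the subinstances, we obtain an estimator of their warm-start mixing time whose cost is polynomial in $k$ and in that time. It is tight up to logarithmic factors and a polynomial change of accuracy. Examples show that constant accuracy is not enough and that the conclusion can fail for worst-case starts.

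## 1 Introduction

A standard way to count a set of objects is to ask a sequence of binary questions about a random object and to multiply the estimated probabilities of the answers [Jerrum *et al.*, 1986]. For the linear extensions of a partial order, the questions are the comparisons of a sorting algorithm [Brightwell and Winkler, 1991]. Each probability is estimated with a Markov chain on the objects that agree with the earlier answers. The usual analysis asks this chain to mix, that is, to get all events right, although the algorithm looks at only one.

Talvitie *et al.* [2017] built on this observation. They defined a *relative mixing time*, which for linear extensions concerns only the order of pairs, and proved that it suffices for counting. They then measured it in experiments in place of the mixing time. Rabinovich *et al.* [2016] study a similar notion for general functions. There are good reasons to use a substitute. Diagnosing convergence is computationally hard [Bhatnagar *et al.*, 2011], and black-box methods need a number of steps that is a power of the number of states [Goldreich and Ron, 2002; Hsu *et al.*, 2015].

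What does the substitute say about the chain itself? For monotone chains, single coordinates control coalescence [Propp and Wilson, 1996]. In general, one might fear that a chain could answer every question correctly while hiding a bottleneck. We show that it cannot, provided that the chains are reversible with nonnegative spectrum and *nested*, meaning that conditioning does not increase the Dirichlet form. No assumption is made on the distribution or on the locality of the moves.

Our first result is a weak Poincaré inequality (Theorem 1). Follow the at most $k$ questions asked about a random state, run the chain of each question for $T$ steps from that state, and add up the squared errors of the answer probabilities. If the expected sum is a small multiple of $1/k$, the chain mixes from warm starts in $O((T+\log k)\log k)$ steps. It follows that an idealized form of the counting algorithm can have a bias this small only if the chain mixes from warm starts (Corollary 1).

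Second, we remove the logarithmic loss when all subinstances are controlled. The autocorrelations of the queried events then determine the largest relaxation time among the subinstances up to a constant factor (Theorem 2). For Glauber dynamics under all pinnings, the decay rate of single-coordinate correlations is exactly the rate given by the smallest spectral gap (Theorem 4).

Third, we turn Theorem 1 into an estimator (Theorem 3). Using exact samples from the subinstances, it certifies warm-start mixing in total variation at a cost that depends on the state space only through $k$ and the mixing time. For the chains of Talvitie *et al.* it runs in polynomial time on every partial order.

The closest earlier results are decomposition and local-to-global theorems. Recursive decomposition [Jerrum *et al.*, 2004] and spectral independence [Anari *et al.*, 2020] multiply the losses of the individual levels. The martingale method [Lu and Yau, 1993] and the theorem of Chen *et al.* [2025] add them. Our nesting condition is the concavity condition of Chen *et al.* for a fixed order of questions. Given one time scale $T$ per question, the additive argument yields $kT$. We replace this factor $k$ by a logarithm for typical subinstances and by a constant for worst-case subinstances. Weak Poincaré inequalities [Röckner and Wang, 2001] have been combined with decompositions by Huang *et al.* [2025] and Qin [2025]. Their hypotheses are again functional inequalities or conservation of variance, whereas ours is one number that can be estimated by simulation. Bhattacharyya *et al.* [2023] test samplers whose output on a subinstance is a conditional of their overall output, a property that an unmixed chain need not have.

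## 2 Preliminaries

Let $\mu$ be a positive distribution on a finite set $\Omega$ with at least two states. For a nonempty $C\subseteq\Omega$, write $\mu_C$ for the conditional distribution and $\langle\cdot,\cdot\rangle_C$, $\|\cdot\|_C$, and $\operatorname{Var}_C$ for the associated inner product, norm, and variance. We omit the subscript when $C=\Omega$.

By a *chain* on $C$ we mean a transition matrix $M_C$ that is reversible with respect to $\mu_C$ and has nonnegative eigenvalues. Every lazy reversible chain qualifies, and irreducibility is not assumed. Put $L_C=I-M_C$. The *Dirichlet form* is $\mathcal E_C(f)=\langle f,L_Cf\rangle_C$. The *spectral gap* $\gamma_C$ is the minimum of $\mathcal E_C(f)/\operatorname{Var}_C f$ over nonconstant $f$, and $1/\gamma_C$ is the *relaxation time*. The worst-case mixing time on $\Omega$ is $O(\gamma^{-1}\log(1/\mu_{\min}))$ [Levin and Peres, 2017, Chapter 12]. A distribution $\nu$ on $C$ is *$W$-warm* if $\nu\le W\mu_C$.

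A *self-reduction* is a binary tree of nonempty sets whose root is $\Omega$, whose leaves are singletons, and in which each internal node $C$ has children $A_C$ and $C\setminus A_C$. We call the internal nodes *cells* and $A_C$ the *query* of $C$. Sums over $C$ range over cells. Throughout, $k\ge2$ is an integer such that each state lies in at most $k$ cells. Thus $\sum_C\mu(C)\le k$.

Let $p_C=\mu_C(A_C)$, and let
$$g_C=\frac{1_{A_C}-p_C}{\sqrt{p_C(1-p_C)}}$$
be the normalized query. The law of total variance gives
$$\operatorname{Var}_C f=\langle f,g_C\rangle_C^2+\sum_{B\text{ child of }C}\mu_C(B)\operatorname{Var}_B f. \tag{1}$$
Iterating (1) down the tree, and noting that each level contributes at most $\operatorname{Var}f$ to the second sum below, we get
$$\sum_C\mu(C)\langle f,g_C\rangle_C^2=\operatorname{Var}f,\qquad \sum_C\mu(C)\operatorname{Var}_Cf\le k\operatorname{Var}f. \tag{2}$$

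## 3 From Relative Mixing to Mixing

The chains on different nodes must be related in some way. We use the following condition, which is verified for concrete chains in Section 4.

**Definition 1** (Nested Family)**.** *A family of chains $M_C$, one for each node of a self-reduction, is* nested *if, for every cell $C$ and every function $f$,*
$$\sum_{B\text{ child of }C}\mu_C(B)\,\mathcal E_B(f)\le\mathcal E_C(f).$$

The error of the query of $C$ after $t$ steps from a state $s\in C$ is
$$D_C^t(s)=M_C^t(s,A_C)-p_C .$$
In the terminology of Talvitie *et al.* [2017], the mixing time in relation to the event $A_C$, the state $s$, and the distance $\epsilon$ is the time after which $|D_C^t(s)|$ stays at most $\epsilon$. We need only an average of these errors.

**Definition 2** (Relative Error)**.** *The* relative error *of a nested family at time $t$ is*
$$R(t)=\mathbb E_{s\sim\mu}\sum_{C\ni s}D_C^t(s)^2=\sum_C\mu(C)\,\|D_C^t\|_C^2 .$$

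Since $D_C^{t+1}=M_CD_C^t$, both $R(t)$ and $\max_s|D^t_C(s)|$ are nonincreasing in $t$. We also use the normalized error
$$\rho_C(t)=\|M_C^tg_C\|_C^2=\frac{\|D_C^t\|_C^2}{p_C(1-p_C)},$$
which is the stationary autocorrelation of the query at lag $2t$.

**Theorem 1.** *Consider a nested family and an integer $T\ge1$. Let $\ell=\ln(32k)$ and $\Lambda=16\,\ell\,(T+\ell)$. Then every $f:\Omega\to[0,1]$ satisfies*
$$\operatorname{Var}f\le\Lambda\,\mathcal E(f)+64k\,R(T). \tag{3}$$
*Consequently, for every $W$-warm distribution $\nu$ and every $t\ge0$,*
$$\|\nu M^t-\mu\|_{\rm TV}^2\le(W-1)\Big(64k\,R(T)+\tfrac14e^{-t/\Lambda}\Big). \tag{4}$$

For example, if $R(T)\le\epsilon^2/(128k)$, then every 2-warm start is within distance $\epsilon$ after $\lceil 2\Lambda\ln(1/\epsilon)\rceil$ steps.

By (2), the task is to bound the correlations of $f$ with all the queries. Bounding each level separately would charge $\mathcal E(f)$ once per level. We instead find a quantity that telescopes along the tree. It bounds the correlations with the queries after their slow components have been damped, and a signed combination of such dampings recovers the fast components almost exactly.

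**Lemma 1.** *Consider a nested family. Let $\sigma>0$, and put $F_C=L_C(L_C+\sigma^2I)^{-1}$ for each node $C$. Then every function $f$ satisfies*
$$\sum_C\mu(C)\,\langle f,F_Cg_C\rangle_C^2\le\frac{\mathcal E(f)}{\sigma^2}.$$

*Proof.* Fix a cell $C$. Let $L'$ be the block-diagonal operator on $C$ whose blocks are $L_B$ for the two children $B$, and form $F'$ from the blocks $F_B$ in the same way. These operators are self-adjoint for $\langle\cdot,\cdot\rangle_C$, and nestedness says that $0\preceq L'\preceq L_C$. Inversion reverses the order of positive definite operators, so
$$0\preceq F'=I-\sigma^2(L'+\sigma^2I)^{-1}\preceq I-\sigma^2(L_C+\sigma^2I)^{-1}=F_C\preceq I .$$
Hence $\Delta=F_C-F'$ satisfies $0\preceq\Delta\preceq I$. Because $g_C$ is constant on each child, $F'g_C=0$. The Cauchy–Schwarz inequality for the form of $\Delta$ now gives
$$\langle f,F_Cg_C\rangle_C^2=\langle f,\Delta g_C\rangle_C^2\le\langle f,\Delta f\rangle_C\,\langle g_C,\Delta g_C\rangle_C\le\langle f,\Delta f\rangle_C .$$

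For each node $B$ put $\Phi(B)=\mu(B)\langle f,F_Bf\rangle_B$. Then
$$\mu(C)\langle f,\Delta f\rangle_C=\Phi(C)-\Phi(A_C)-\Phi(C\setminus A_C).$$
As $\Phi$ vanishes on the leaves, these terms sum to $\Phi(\Omega)$, which is at most $\mathcal E(f)/\sigma^2$. □

**Lemma 2.** *Consider a nested family. Let $N>0$ and $r(\lambda)=(1-e^{-N\sqrt\lambda})^2$. Then every function $f$ satisfies*
$$\sum_C\mu(C)\,\langle f,r(L_C)g_C\rangle_C^2\le4N^2\,\mathcal E(f).$$

*Proof.* For $\lambda>0$ and $u\ge0$ we have the classical integral
$$\int_0^\infty\frac{\cos u\sigma}{\lambda+\sigma^2}\,d\sigma=\frac{\pi e^{-u\sqrt\lambda}}{2\sqrt\lambda}.$$
Integrating over $u\in[0,N]$ gives
$$1-e^{-N\sqrt\lambda}=\frac2\pi\int_0^\infty\frac{\lambda}{\lambda+\sigma^2}\,\frac{\sin N\sigma}{\sigma}\,d\sigma,$$
which also holds for $\lambda=0$. Since $r(\lambda)=2(1-e^{-N\sqrt\lambda})-(1-e^{-2N\sqrt\lambda})$, we obtain
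$$r(\lambda)=\int_0^\infty\frac{\lambda}{\lambda+\sigma^2}\,w(\sigma)\,d\sigma,\qquad w(\sigma)=\frac4\pi\,\frac{\sin (N\sigma)\,(1-\cos N\sigma)}{\sigma}.$$

Thus the vector $(\langle f,r(L_C)g_C\rangle_C)_C$ is the integral against $w$ of the vectors considered in Lemma 1. By the triangle inequality for the Euclidean norm with weights $\mu(C)$, its norm is at most
$$\sqrt{\mathcal E(f)}\int_0^\infty\frac{|w(\sigma)|}{\sigma}\,d\sigma\le\sqrt{\mathcal E(f)}\;\frac4\pi\int_0^\infty\frac{1-\cos N\sigma}{\sigma^2}\,d\sigma=2N\sqrt{\mathcal E(f)}. \qquad\square$$

*Proof of Theorem 1.* Put $N^2=\ell(T+\ell)$. We first check that
$$e^{-2N\sqrt\lambda}\le(1-\lambda)^{2T}+e^{-\ell}\qquad\text{for }0\le\lambda\le1. \tag{5}$$
If $\lambda\le1/2$ and $\sqrt\lambda\le N/(2T)$, then $(1-\lambda)^{2T}\ge e^{-4\lambda T}\ge e^{-2N\sqrt\lambda}$. Otherwise $2N\sqrt\lambda\ge\min\{\sqrt2N,\,N^2/T\}\ge\ell$. This proves (5).

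Call a cell *good* if $\rho_C(T)\le1/(32k)$, and put $e_C=g_C-r(L_C)g_C$. Since $0\le1-r(\lambda)\le2e^{-N\sqrt\lambda}$, inequality (5) and the spectral theorem show that a good cell has
$$\|e_C\|_C^2\le4\big(\rho_C(T)+e^{-\ell}\big)\le\frac1{4k}.$$
The function $e_C$ has mean zero, because $L_C$ preserves the space of mean-zero functions. Hence, for a good cell,
$$\langle f,g_C\rangle_C^2\le2\langle f,r(L_C)g_C\rangle_C^2+\frac{\operatorname{Var}_Cf}{2k}.$$
For any other cell we use $0\le f\le1$ and $\rho_C(T)>1/(32k)$:
$$\langle f,g_C\rangle_C^2=p_C(1-p_C)\big(\mathbb E[f\mid A_C]-\mathbb E[f\mid C\setminus A_C]\big)^2\le p_C(1-p_C)\le32k\,\|D_C^T\|_C^2 .$$
Sum these bounds with weights $\mu(C)$. By (2) and Lemma 2,
$$\operatorname{Var}f\le8N^2\mathcal E(f)+\tfrac12\operatorname{Var}f+32k\,R(T),$$
which is (3).

The passage to (4) is the usual use of a weak Poincaré inequality. Fix $S\subseteq\Omega$, and let $f_t=M^t1_S$, $v_t=\operatorname{Var}f_t$, and $\beta=64kR(T)$. As $M^2\preceq M$ and $0\le f_t\le1$, we have
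$$v_{t+1}\le v_t-\mathcal E(f_t)\le v_t-(v_t-\beta)/\Lambda .$$
Since $v_0\le1/4$, this gives $v_t\le\beta+e^{-t/\Lambda}/4$. The density $h=\nu/\mu$ has mean one and variance at most $W-1$. Therefore
$$\big(\nu M^t(S)-\mu(S)\big)^2=\langle h-1,f_t\rangle^2\le(W-1)\,v_t. \qquad\square$$

### 3.1 Counting Certifies Mixing

Let $\mu$ be uniform, and consider the following idealized run of the counting algorithm. Draw $s$ from $\Omega$. For each cell $C$ containing $s$, run $M_C$ for $T$ steps from $s$ to obtain an initial state $s_C$. Let $q_C$ be the probability that $T$ further steps from $s_C$ end in the child of $C$ that contains $s$. Output
$$Z=\prod_{C\ni s}q_C^{-1}.$$
This is the telescoping estimate of $|\Omega|$ in the limit of many independent runs per cell. Its logarithmic bias is $b(T)=\ln|\Omega|-\mathbb E\ln Z$.

**Corollary 1.** *For a nested family with uniform $\mu$ we have $b(T)\ge2R(T)$. Hence (3) and (4) hold with $32k\,b(T)$ in place of $64k\,R(T)$.*

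*Proof.* Let $H$ be the binary entropy function in natural units. The chain rule gives $\ln|\Omega|=\sum_C\mu(C)H(p_C)$.

Condition on $s\in C$. By reversibility, $s_C$ has distribution $\mu_C$, and given $s_C=y$, the state $s$ lies in $A_C$ with probability $M_C^T(y,A_C)=p_C+D_C^T(y)$. The conditional expectation of $-\ln q_C$ is therefore $H(p_C+D_C^T(y))$. Since $H''\le-4$ and $D_C^T$ has mean zero, its average over $y$ is at most $H(p_C)-2\|D_C^T\|_C^2$. Summing with weights $\mu(C)$ proves the claim. □

Thus the expected errors of different levels cannot cancel, and a bias well below $1/k$ certifies warm-start mixing for all events.

### 3.2 The Relaxation Time

When every cell is controlled, we get a spectral gap with no logarithmic loss.

**Theorem 2.** *Consider a nested family, an integer $T\ge1$, and $0<\rho<1/(2k)$. If $\rho_C(T)\le\rho$ for every cell, then every cell has relaxation time*
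$$\frac1{\gamma_C}\le2+\frac{4T}{\ln\big(1/(2k\rho)\big)} .$$

The proof is an approximate version of an induction used for the interchange process [Handjani and Jungreis, 1996; Caputo *et al.*, 2010]. There, an eigenfunction that does not come from a single particle is exactly orthogonal to the variable being conditioned on.

*Proof.* Define $\alpha\in(0,1)$ by $(1-\alpha)^{2T}=2k\rho$, and let $\alpha_j=\alpha\,(1-\frac1{2k})^j$. We show by induction that a node $C$ of height at most $j$ satisfies $\mathcal E_C(f)\ge\alpha_j\operatorname{Var}_Cf$ for all $f$. This is trivial for leaves and for cells with $\gamma_C\ge\alpha$.

Suppose that $\gamma_C<\alpha$, and let $f$ be a mean-zero unit eigenfunction of $L_C$ with eigenvalue $\gamma_C$. Then
$$2k\rho\,\langle f,g_C\rangle_C^2\le(1-\gamma_C)^{2T}\langle f,g_C\rangle_C^2=\langle f,M_C^Tg_C\rangle_C^2\le\rho .$$
Nestedness, the induction hypothesis, and (1) give
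$$\gamma_C=\mathcal E_C(f)\ge\alpha_{j-1}\big(1-\langle f,g_C\rangle_C^2\big)\ge\alpha_j ,$$
which completes the induction.

Finally, $\alpha_k\ge\alpha/2$. Writing $\alpha=1-e^{-x}$ with $x=\ln(1/(2k\rho))/(2T)$, we have $1/\alpha\le1+1/x$. □

The bound is tight for every nested family. Let $T^*$ be the first time at which $\rho_C\le1/(2k^2)$ in all cells. Combining Theorem 2 with the elementary bound $\rho_C(t)\le e^{-2t\gamma_C}$ gives
$$\max_C\,1/\gamma_C=\Theta\big(1+T^*/\log k\big),$$
with absolute constants.

To apply Theorem 2 to relative mixing times, note that $M_C^{2t}\preceq M_C^t$, so that
$$\rho_C(t)\le\langle g_C,M_C^tg_C\rangle_C=\mathbb E[D_C^t\mid A_C]-\mathbb E[D_C^t\mid C\setminus A_C]\le2\max_s|D_C^t(s)| . \tag{6}$$

### 3.3 An Estimator of Warm-Start Mixing Time

Let $d_C(t)$ be the largest value of $\|\nu M_C^t-\mu_C\|_{\rm TV}$ over 2-warm distributions $\nu$ on $C$. Define the *warm-start mixing time* of the family by
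$$\tau(\epsilon)=\min\Big\{t\ge1:\ \sum_C\mu(C)\,d_C(t)\le\epsilon\Big\}.$$
The sum is the expected total distance over the cells that contain a random state. It includes the root with weight one.

We assume that we can test membership in a query, simulate a transition of any $M_C$, and sample exactly from any $\mu_C$. One *trial* at time $t$ goes as follows:

> Sample $s$ from $\mu$. For each cell $C\ni s$, let $X,X'$ be the endpoints of two independent $t$-step runs of $M_C$ from $s$, and let $Y,Y'$ be independent samples from $\mu_C$. Return the sum over these cells of $(1_{A_C}(X)-1_{A_C}(Y))\,(1_{A_C}(X')-1_{A_C}(Y'))$.

Given $s$, the term of $C$ has expectation $D_C^t(s)^2$. A trial therefore has mean $R(t)$, and its value lies in $[-k,k]$.

Given $\epsilon,\delta\in(0,1)$, put $\theta=\epsilon^2/(256k^3)$. In round $i=0,1,\ldots$ the estimator averages $\lceil2k^2\theta^{-2}\ln(2^{i+2}/\delta)\rceil$ trials at time $T=2^i$. It stops at the first round whose average is at most $2\theta$ and outputs $U=\lceil2\Lambda\ln(k/\epsilon)\rceil$, with $\Lambda$ as in Theorem 1.

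**Theorem 3.** *Consider a nested family with $\tau(\theta)<\infty$. With probability at least $1-\delta$, the estimator uses $O\big(k^3\theta^{-2}\,\tau(\theta)\log(2\tau(\theta)/\delta)\big)$ transitions, samples, and membership tests, and its output satisfies*
$$\tau(\epsilon)\le U=O\big((\tau(\theta)+\log k)\,\log k\,\log(k/\epsilon)\big).$$

*Proof.* By Hoeffding's inequality [1963], the average in round $i$ is within $\theta$ of $R(2^i)$ except with probability $\delta/2^{i+1}$. Assume that all rounds are this accurate.

The distribution $\nu=(1+D_C^t)\mu_C$ is 2-warm, and $\nu M_C^t(A_C)-p_C=\|D_C^t\|_C^2$. Hence $\|D_C^t\|_C^2\le d_C(t)$, and so $R(t)\le\theta$ for all $t\ge\tau(\theta)$. The estimator thus stops at some $T<2\tau(\theta)$. This gives the cost and the upper bound on $U$.

At the stopping time, $R(T)\le3\theta$. The subtree rooted at a cell $C$ carries a nested family for $\mu_C$. Denote its relative error by $R_C$. Each cell belongs to at most $k$ such subtrees, so $\sum_C\mu(C)R_C(T)\le kR(T)$. Apply the Cauchy–Schwarz inequality, and then (4) in each subtree:
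$$\Big(\sum_C\mu(C)d_C(U)\Big)^2\le k\sum_C\mu(C)\Big(64kR_C(T)+\frac{\epsilon^2}{4k^2}\Big)\le192k^3\theta+\frac{\epsilon^2}4=\epsilon^2. \qquad\square$$

The estimator of Talvitie *et al.* [2017] uses exact event probabilities and a monotonicity assumption on the distance. Neither is needed here. The two sides of Theorem 3 do refer to different accuracies, and $\tau(\theta)$ may be much larger than $\tau(\epsilon)$. However, $d_C(t)\le e^{-t\gamma_C}$, so $\tau(\theta)$ never exceeds the largest relaxation time of a cell by more than a factor $O(\log(k/\epsilon))$.

## 4 Markov Chains

Two common constructions produce nested families.

**Rejection.** Take a lazy reversible chain $M$ on $\Omega$, and let $M_C$ reject the moves that leave $C$. Then
$$\mu(C)\,\mathcal E_C(f)=\tfrac12\sum_{x,y\in C}\mu(x)M(x,y)\big(f(x)-f(y)\big)^2 .$$
Splitting $C$ only deletes terms, so the family is nested.

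**Resampling.** Let $M_C$ draw an index $i$ from a distribution that does not depend on $C$, and then resample the state from $\mu$ within its part of a partition $\Pi_{C,i}$ of $C$. This chain is an average of orthogonal projections, and
$$\mu(C)\,\mathcal E_C(f)=\mathbb E_i\sum_{S\in\Pi_{C,i}}\mu(S)\operatorname{Var}_Sf .$$
Refining a partition cannot increase the inner sum. The family is therefore nested if, for each child $B$ of $C$, every part of $\Pi_{B,i}$ lies within a part of $\Pi_{C,i}$. Making all the chains lazy halves both sides of Definition 1. Glauber dynamics and heat-bath block dynamics are of this type.

### 4.1 Linear Extensions

Let $P$ be a partial order on $n$ elements that is not total, and let $\mu$ be uniform on its set $\Omega(P)$ of linear extensions. Run merge sort, skipping the comparisons whose outcome is already implied. The decision tree is a self-reduction with $k=\lfloor n\log_2n\rfloor$. Each node is $\Omega(P')$ for an extension $P'$ of $P$, and each query is the order of one pair. On each node we run the chain as defined for $P'$.

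**The Karzanov–Khachiyan chain** proposes to swap a random adjacent pair and rejects the proposal if it violates $P'$. It is a rejection family.

**The insertion chain** [Bubley and Dyer, 1999] proposes to move a random element to a random position, and is again a rejection family. Its modified version chooses uniformly among the valid positions. This version is a resampling family: the index is the element, and two extensions share a part if they agree once that element is deleted.

**The shuffle chain** [Talvitie *et al.*, 2017] draws an interval of positions and finds the components of the comparability graph on the elements in it. It then interleaves the components uniformly, preserving the order within each. This is resampling with the interval as the index. Extending $P'$ adds edges, so components can only merge. An interleaving that preserves the order within the merged components also preserves it within the original ones. The partitions are thus refined, and the family is nested.

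**Corollary 2.** *Consider the lazy version of any of these four chains.*

*(a) Suppose that for every extension $P'$ of $P$ and every initial state, after $T\ge1$ steps the probability of each pair order is within $1/(24n\log_2n)$ of its value under the uniform distribution on $\Omega(P')$. Then the relaxation time on $\Omega(P)$ is at most $2+3T$.*

*(b) For every $P$, the estimator of Theorem 3 can be run in time polynomial in $n$, $1/\epsilon$, and $1/\delta$, with failure probability at most $2\delta$.*

*Proof.* For (a), inequality (6) gives $\rho_C(T)\le1/(12k)$. Apply Theorem 2 and note that $4/\ln6<3$.

For (b), Huber's algorithm [2006] samples exactly from any $\Omega(P')$ in expected time $O(n^3\log n)$. The Karzanov–Khachiyan chain mixes in $O(n^3\log n)$ steps on every partial order [Wilson, 2004]. The other chains make each valid adjacent swap with probability $\Omega(n^{-2})$, so their relaxation times are polynomial by comparison of Dirichlet forms. Hence $\tau(\theta)$ is polynomial. Markov's inequality bounds the total sampling time except with probability $\delta$. □

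The distance in (a) is the largest one allowed in the counting theorem of Talvitie *et al.* [2017, Theorem 1]. Their hypothesis concerns one initial state per extension. Once it is required of all initial states, it already forces a relaxation time of $O(T)$.

### 4.2 Glauber Dynamics

For single-site dynamics we can choose which coordinate to query next. Averaging over this choice removes the need for polynomial accuracy.

Let $\Omega\subseteq[q]^n$, with $\mu$ arbitrary. A *subcube* is a nonempty set $C\subseteq\Omega$ obtained by pinning some coordinates. The chain $M_C$ picks one of the $n$ coordinates uniformly and resamples it from $\mu_C$ given the others. Taking extrema over the subcubes with at least two states, define
$$\gamma_*=\min_C\gamma_C,\qquad \eta(t)=\max_C\ \max_u\ \frac{\langle u,M_C^tu\rangle_C}{\sum_i\operatorname{Var}_Cu_i}.$$
Here $u=\sum_iu_i(x_i)$, where the $u_i$ have mean zero on $C$ and do not all vanish there. Thus $\eta(t)$ is the largest eigenvalue of a correlation matrix between the coordinates at times $0$ and $t$. Up to an additive convention, $\eta(0)$ is the spectral independence constant of Anari *et al.* [2020].

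**Theorem 4.** *For every $\mu$ and every $t\ge0$ we have $\eta(t)\ge(1-\gamma_*)^t$. If $\gamma_*>0$, then also $\eta(t)\le(1-\gamma_*)^t/(n\gamma_*)$.*

The upper bound is essentially the observation of Anari *et al.* [2024] that a spectral gap implies spectral independence. Our contribution is the lower bound.

*Proof.* Write $\mathcal E_C(f)=\frac1n\sum_jV_j(f)$, where $V_j(f)$ is the expected variance of $f$ given all coordinates but $x_j$. For the upper bound, $V_j(u)=V_j(u_j)\le\operatorname{Var}_Cu_j$. Therefore
$$\langle u,M_C^tu\rangle_C\le(1-\gamma_*)^t\operatorname{Var}_Cu\le\frac{(1-\gamma_*)^t}{n\gamma_*}\sum_j\operatorname{Var}_Cu_j .$$

For the lower bound, take a smallest subcube $C$ with $\gamma_C=\gamma_*$. There is then a $\gamma'>\gamma_*$ such that $\mathcal E_B\ge\gamma'\operatorname{Var}_B$ for all subcubes $B\subsetneq C$. Let $f$ be a mean-zero unit eigenfunction of $L_C$ with eigenvalue $\gamma_*$. Put $u_i=\mathbb E_{\mu_C}[f\mid x_i]$ and $S=\sum_i\operatorname{Var}_Cu_i$.

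Let $i$ be one of the $m\ge1$ coordinates that are not constant on $C$. Averaging over the subcubes obtained by pinning $x_i$ gives
$$\gamma'(1-\operatorname{Var}_Cu_i)\le\frac1n\sum_{j\ne i}V_j(f)=\gamma_*-\frac{V_i(f)}n .$$
Summing over these $m$ coordinates yields $\gamma'(m-S)\le\gamma_*(m-1)$, and so $S\ge1$. Since $\langle f,u\rangle_C=S$ and $M_C\succeq0$, we conclude that
$$\langle u,M_C^tu\rangle_C\ge(1-\gamma_*)^tS^2\ge(1-\gamma_*)^tS. \qquad\square$$

In particular, Glauber dynamics has relaxation time $O(n)$ under all pinnings if and only if $\eta(t)\le1/2$ for some $t=O(n)$. This requires no bound on degrees, marginals, or the alphabet size.

## 5 Counterexamples

Some control of the subinstances is clearly necessary. The lazy chain on $\{0,1\}^n$ that flips a random pair of bits randomizes each bit quickly but never changes the parity. We now show that the other two restrictions in Section 3, high accuracy and warm starts, are also needed.

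### 5.1 Accuracy

If all $p_C$ lie in $[1/4,3/4]$, then errors $|D_C^T|\le1/(5\sqrt k)$ give $\rho_C(T)\le1/(4k)$, and Theorem 2 bounds the relaxation time by $O(T)$. The exponent $1/2$ cannot be lowered. In the following example the coordinates are queried in order, so $k=n$.

**Proposition 1.** *Let $n$ be odd and $1/n\le\epsilon\le1/4$. There is a distribution on $\{0,1\}^n$ whose Glauber dynamics has $p_C\in[1/4,3/4]$ and $|D_C^t(s)|\le3\epsilon$ for all cells $C$, all $s\in C$, and all $t\ge n\ln(1/\epsilon)$. Yet some 2-warm start stays at total variation distance at least $1/4$ for all $t\le e^{\epsilon^2n/2}/8$.*

*Proof.* Let $\mu$ be the even mixture of the two product distributions with means $1/2\pm\epsilon$. Given any values of other coordinates, the probability of $x_i=1$ lies in $[1/2-\epsilon,1/2+\epsilon]$. This covers both $p_C$ and the outcome of any update of $x_i$. The probability that $x_i$ has not been updated by time $t$ is at most $e^{-t/n}\le\epsilon$. This proves the first claim.

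The set $S=\{x:\sum_ix_i>n/2\}$ has measure $1/2$. It can be left only from the layer $\sum_ix_i=(n+1)/2$, which has measure at most $e^{-\epsilon^2n/2}$ by Hoeffding's inequality. The chain started from $\mu_S$ remains 2-warm, so it leaves $S$ within $t$ steps with probability at most $2te^{-\epsilon^2n/2}\le1/4$. □

### 5.2 Worst-Case Starts

**Proposition 2.** *For all large $N$ there is a nested family with $k=\Theta(N\log N)$ and $\ln(1/\mu_{\min})=O(N\log^2N)$ such that $|D_C^T(s)|\le k^{-2}$ for some $T=O(\log N)$, all cells $C$, and all $s\in C$. Yet the worst-case mixing time of the root chain is at least $N$.*

*Proof.* Let $m=\lceil\log_2N\rceil+3$ and $K=N^4$. The states are the pairs $(y,c)\in[N]\times[m]$, with weight $K^{(y-1)m+c}$ and color $y\bmod2$, and two ground states $z_0,z_1$, with weight $K^{Nm+1}$ and colors $0,1$. From $(y,c)$ the chain makes each of two moves with probability $1/8$:

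- An *advance* leads to $(y,c+1)$, or to the ground state of the same color if $c=m$.
- A *switch* leads to $(y+1,1)$, or to the ground state of the other color if $y=N$.

Both moves increase the weight, and we add the reverse moves required by detailed balance. The ground states switch to each other with probability $1/8$. Otherwise the chain stays put. The non-ground weights are distinct powers of $K$, so from any state the reverse moves have total probability at most $1/K$.

The root queries the color, and every other cell splits off its lightest state. We use the rejection family, with $k=Nm+1$. In each cell the non-ground states have conditional mass at most $2/K$.

Let $T=200m$. Except with probability $T/K$, a run of length $T$ agrees with a run in which reverse moves are suppressed. In such a run at the root, the color flips with probability $1/8$ at every step, so it ends within $(3/4)^T\le1/K$ of uniform. In any other cell, switches are rejected and advances are accepted, and $m$ advances suffice to reach the ground state. By Hoeffding's inequality this fails with probability at most $1/K$. In both cases $|D_C^T(s)|\le(T+3)/K\le k^{-2}$.

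Now start the root chain at $(1,1)$. Without reverse moves, reaching a ground state in fewer than $N$ steps requires $m$ advances with no switch between them, at one of the $N$ values of $y$. The probability of reaching a ground state that early is therefore at most $N2^{-m}+N/K\le1/8+N^{-3}$, whereas the ground states have mass at least $1-2/K$. □

By (6) and Theorem 2, this chain has constant relaxation time. The factor $\log(1/\mu_{\min})$ between relaxation and worst-case mixing is thus nearly attained under our hypotheses.

## 6 Concluding Remarks

For nested families of reversible chains, relative mixing along a self-reduction implies warm-start mixing in total variation with a logarithmic loss. If it holds on all subinstances, it implies a spectral gap with a constant loss. Apart from the choice of initial states, it is therefore not an essentially weaker requirement than mixing, and its advantage is that it can be measured.

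The results also indicate what an experiment should measure. Talvitie *et al.* [2017] used the input order, one initial state, and distance $1/4$. Our theorems do not turn those measurements into mixing bounds. A certificate comes from following random paths of the reduction at inverse-polynomial accuracy. Our estimator obtains these paths from exact samplers, so it evaluates a chain rather than speeding up counting.

Several questions remain open. We do not know whether the factor $\log k$ in Theorem 1 is necessary, or whether its conclusion extends to a typical single initial state. Since Proposition 2 uses a highly nonuniform distribution, a worst-case version might still hold for the insertion and shuffle chains.
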